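# Concurrent Zero-Knowledge Privacy: Two Sessions Can Cost Almost the Whole Database

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mechanism is zero-knowledge private if whatever an adversary learns from it can be simulated from $k$ random rows of the database. Gehrke, Lui, and Pass showed that these sample sizes add up under sequential composition. We show that, unlike the composition theorems of differential privacy, this fails as badly as possible when the adversary can interleave sessions. There are two mechanisms on databases of $n$ rows, each simulatable from $\mathrm{polylog}(n)$ samples with no additive error, whose concurrent composition requires $(1-o(1))n$ samples. The result is unconditional. For constant $k$ and a fixed data universe, we show that the worst-case cost of two sessions is $\Theta(\sqrt n)$ samples. Mechanisms that ignore the order of the rows compose concurrently with only polynomial overhead.

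## 1 Introduction

Sensitive databases are rarely accessed through a single channel. Several services may answer questions about the same people, and a user can keep sessions with all of them open at once. A privacy guarantee should therefore survive *concurrent composition*, in which the adversary interleaves the sessions as it likes.

Differential privacy [DMNS06] meets this requirement: its standard composition theorems hold for concurrent sessions with no loss in the parameters [VW21, Lyu22, VZ23]. In a social network, however, a differentially private mechanism may reveal much about a person through the data of her friends. For this reason Gehrke, Lui, and Pass [GLP11] introduced *zero-knowledge privacy* (see also [GHLP12]). It requires that the adversary's output can be reproduced by a simulator that sees only $k$ random rows. For $k=n$ this is differential privacy, so everything gained by the stronger definition lies in $k$ being much smaller than $n$.

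The definition allows interactive mechanisms, and [GLP11, Proposition 2] shows that running two of them one after the other costs $k_1+k_2$ samples. We ask what it costs to run them concurrently. To our knowledge, this question has not been considered. One might expect the same answer, since the simulator is computationally unbounded and can rewind the adversary for free. The following example outlines why the answer is different.

**Example (Answer and Check).** A network consists of cliques of $\Theta(\log^2 n)$ people, each holding a value $\pm1$. The values are random, except that their product is the same in every clique. A sample that omits a $1/\log n$ fraction of the people almost certainly misses someone in every clique, and then it says nothing about this product.

Two services run on the network. The first, $Answer$, repeatedly selects a few people jointly with the user, and reveals a noisy signed sum of their values. It is safe because the user has little control over the selection. The second, $Check$, also selects people jointly with the user, but asks *the user* for the sums. If the replies are accurate, it reveals a noisy version of the product. It is safe because a user who can reply accurately must already know almost the whole database.

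With both sessions open, the user forwards each service's messages to the other. The services select the same people, $Answer$ supplies what $Check$ asks for, and the user learns the product with no prior knowledge.

**Remark.** The composition in this example is still differentially private, and what leaks is a statistic about cliques. What is lost is the additional promise of zero-knowledge privacy, that nothing is released beyond the information in a small sample.

### 1.1 Concurrency in Zero-Knowledge and in Privacy

The idea of letting one protocol answer the challenges of another is due to Goldreich and Krawczyk [GK96]; see also Feige and Shamir [FS90]. Their counterexamples concern computationally bounded parties. Unconditional failures of composition are known for secure computation with rewinding simulators [KLR06, BMU07]. In our setting the scarce resource is the number of samples, and this creates three difficulties. The adversary may hold the entire database as auxiliary input. Both mechanisms must be differentially private. Finally, every transcript must be simulated with small *multiplicative* error, including those in which an ignorant adversary passes the test by luck.

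Other failures of composition in privacy have different causes. Pufferfish privacy can collapse already under sequential composition [BHG+26]. Parallel composition of continual mechanisms can fail because additive errors accumulate over unboundedly many sessions [HSV24]. Our counterexample uses two sessions and no additive error, for a definition that composes sequentially.

### 1.2 Our Results

We consider three settings.

**Setting #1. General mechanisms:** We construct two mechanisms that are $\frac1{\log n}$-zero-knowledge private with $\mathrm{polylog}(n)$ samples. Their concurrent composition is not $(\epsilon',\delta')$-zero-knowledge private with $n-n/\log n$ samples, for any constants $\epsilon'$ and $\delta'<1/2$. Since $n$ samples always suffice, this is asymptotically the worst possible outcome. More generally, any average of a bounded function over small cliques can be leaked in this way. These results are in Section 3.

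**Setting #2. Mechanisms with very few samples:** Over a finite data universe $X$, two sessions with $k$ samples each can be simulated from $O(k^2|X|^k\sqrt n)$ samples, up to any constant additive error. For fixed $X$, the collapse above therefore requires $k=\Omega(\log n)$. We also show that $\Omega(\sqrt n)$ samples can be necessary for constant $k$. These results are in Section 4.

**Setting #3. Symmetric mechanisms:** Our counterexamples use the identities of the rows, as mechanisms on social networks typically do. This is unavoidable. Mechanisms that ignore the order of the rows, and use $k$ samples in total, can be simulated concurrently from $O(k^2\log(2/\delta))$ samples with additive error $\delta$. For constant privacy parameter, $O(k^3\log n)$ samples suffice with no additive error. This is shown in Section 5.

## 2 Concurrent Zero-Knowledge Privacy

### 2.1 Definitions

A database is an element $D\in X^n$, where $X$ contains a symbol $\bot$. We write $(D_{-i},\bot)$ for $D$ with row $i$ concealed by $\bot$. We write $a\approx_\epsilon b$ if $e^{-\epsilon}b\le a\le e^\epsilon b$, and use this notation pointwise for distributions. Distributions $P,Q$ are *$(\epsilon,\delta)$-close* if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. Logarithms written $\log$ are in base 2.

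Let $RS(k)$ be the class of algorithms that choose $k$ rows uniformly without replacement and read no others. For $k>n$ it means $RS(n)$. As in [GLP11], such an algorithm knows which rows it chose. It can emulate $k$ independent draws, or several independent samples of total size $k$. Algorithms are computationally unbounded and may sample from arbitrary distributions. Mechanisms have boundedly many rounds and countable message sets.

**Definition 1** ([GLP11]). $San$ is **$(\epsilon,\delta)$-zero-knowledge private with respect to $RS(k)$** if there is $T\in RS(k)$ such that every adversary $A$ has a simulator $S$ with the following property. For all $D\in X^n$, $z\in\{0,1\}^*$ and $i\in[n]$, the output of $A(z)$ after interacting with $San(D)$ is $(\epsilon,\delta)$-close to $S(z,T(D_{-i},\bot),i,n)$. We omit $\delta$ when it is $0$.

For a transcript $\tau$, let $p(\tau\mid D)$ be the probability that $San(D)$ sends its messages in $\tau$ when fed the adversary's messages in $\tau$. Against a deterministic adversary, the law $P_D$ of the transcript is $p(\cdot\mid D)$ restricted to the transcripts consistent with that adversary. $San$ is *$\epsilon$-differentially private* if $p(\cdot\mid D)\approx_\epsilon p(\cdot\mid D')$ whenever $D,D'$ differ in one row.

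The **concurrent composition** $San_1\|\cdots\|San_t$ runs the mechanisms on the same database with independent coins. At each step the adversary chooses which session to advance. Thus
$$p(\tau\mid D)=\prod_j p_j(\tau\mid D),\tag{1}$$
where $p_j$ depends only on the part of $\tau$ that belongs to session $j$.

We use two facts from [GLP11, Propositions 7 and 8]: $\epsilon$-zero-knowledge privacy implies $2\epsilon$-differential privacy, and $\epsilon$-differential privacy implies $\epsilon$-zero-knowledge privacy with respect to $RS(n)$. By (1), a concurrent composition of $\epsilon_j$-zero-knowledge private mechanisms is therefore $(2\sum_j\epsilon_j)$-differentially private. It is zero-knowledge private with the same parameter with respect to $RS(n)$.

It is convenient to separate the concealed row from the rest of the simulation.

**Definition 2.** $San$ is **$(\epsilon,\delta,k)$-samplable** if for every deterministic adversary there is an algorithm in $RS(k)$, called a *sampler*, whose output on every $D$ is $(\epsilon,\delta)$-close to $P_D$.

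**Lemma 3.** *If $San$ is $\epsilon_0$-differentially private and $(\epsilon,\delta,k)$-samplable, then it is $(\epsilon_0+\epsilon,e^{\epsilon_0}\delta)$-zero-knowledge private with respect to $RS(k)$. Conversely, if $San$ is $\epsilon$-zero-knowledge private with respect to $RS(k)$, then for every adversary some algorithm in $RS(k)$ reproduces its output up to $\approx_\epsilon$ on every $D$.*

*Proof.* Let $T$ output its samples. The simulator fixes $z$ and random coins for $A$, runs the sampler for the resulting deterministic adversary, and computes the output of $A$ from the transcript. That transcript is $(\epsilon,\delta)$-close to $P_{(D_{-i},\bot)}$, and $P_{(D_{-i},\bot)}\approx_{\epsilon_0}P_D$. For the converse, conceal row 1 and run $T$ followed by $S$. □

The next lemma is rejection sampling.

**Lemma 4.** *Fix a deterministic adversary and $\epsilon\in(0,1]$. Suppose an algorithm in $RS(k)$ computes weights $w(\tau)\ge0$ such that $\sum_\tau w(\tau)\le C$ always, and $\mathbb E\,w(\tau)\approx_\epsilon P_D(\tau)$ for all $D,\tau$. Then for every $\delta\in(0,1)$ there is a sampler with $k\lceil Ce^\epsilon\ln(1/\delta)\rceil$ samples whose output is $(2\epsilon,\delta)$-close to $P_D$. If $P_D\le\Gamma P_{D'}$ for all $D,D'$ and $\delta=\epsilon/(2\Gamma)$, its output is $\approx_{3\epsilon}P_D$.*

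*Proof.* In each of $\lceil Ce^\epsilon\ln(1/\delta)\rceil$ independent trials, output $\tau$ and stop with probability $w(\tau)/C$. If all trials fail, sample from $P_{D_0}$ for a fixed database $D_0$. A trial succeeds with probability at least $e^{-\epsilon}/C$. The output law is thus $(1-\beta)Q+\beta P_{D_0}$ with $\beta\le\delta$ and $Q\approx_{2\epsilon}P_D$, which gives the first claim. Under the additional hypothesis, this law lies between $(1-\epsilon/2)e^{-2\epsilon}P_D$ and $(e^{2\epsilon}+\epsilon/2)P_D$. □

### 2.2 Random Selection

Our mechanisms select rows jointly with the adversary, using variants of interactive hashing [NOVY98, CCM98] and of the protocols of Goldreich, Goldwasser, and Linial [GGL98]. Bounds of the kind below are known from those works. We include proofs of the versions we need.

Let $U=\mathbb F_2^L$. Two parties maintain an affine subspace $V$, initially $U$. In a *halving step*, the *splitter* partitions $V$ into two parallel affine hyperplanes, and the *chooser* picks one as the new $V$. Honest parties make all choices uniformly. Missing or illegal messages are replaced by defaults. We use two protocols.

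- $Hash_B$, for a power of two $B\le|U|$: the roles are fixed, and halving continues until $|V|=B$. The splitter then names an element of $V$ as the output.
- $Alt$: the roles alternate until $|V|=1$, and the remaining element is the output.

**Lemma 5.** *In either protocol, suppose one party is honest. Let $Y\subseteq U$ have density $\mu$, let $V_j$ be the subspace after $j$ steps, and let $\nu_j=\mathbb E|Y\cap V_j|$. Then $\nu_j\le2\mu|V_j|+3$.*

*Proof.* If the chooser is honest in a step, then $\nu_{j+1}=\nu_j/2$. If the splitter is honest, the partition is given by a uniform nonzero linear functional $\lambda$ on the direction space of $V_j$. Let $\Delta$ be the difference between the numbers of elements of $Y$ in the two halves. Given $V_j$,
$$\mathbb E\,\Delta^2=\sum_{y,y'\in Y\cap V_j}\mathbb E(-1)^{\lambda(y-y')}\le|Y\cap V_j|,$$
since each term with $y\neq y'$ equals $-1/(|V_j|-1)$. In both cases $\nu_{j+1}\le(\nu_j+\sqrt{\nu_j})/2$, so $\sqrt{\nu_{j+1}}\le(\sqrt{\nu_j}+\frac12)/\sqrt2$. By induction $\sqrt{\nu_j}\le\sqrt{\mu|V_j|}+1.21$, and squaring gives the claim. □

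**Corollary 6.** *Let $Y\subseteq U$ have density $\mu$.*

1. *In $Hash_B$ with an honest splitter, the output is in $Y$ with probability at most $2\mu+3/B$.*
2. *In $Hash_B$ with an honest chooser and a deterministic splitter, the output is uniform on a set of density $1/B$, and it determines the transcript.*
3. *In $Alt$ with one honest party, the output is in $Y$ with probability at most $10\sqrt\mu$.*

*Proof.* Part 1 is immediate from Lemma 5. For part 2, the $|U|/B$ equally likely sequences of choices lead to disjoint subspaces. For part 3, assume $Y\ne\emptyset$ and let $2^b\le1/\mu<2^{b+1}$. When $|V_j|=2^b$ we have $\nu_j\le5$. At least $(b-1)/2$ of the remaining steps halve this expectation and none increases it, so it ends at most $5\cdot2^{-(b-1)/2}\le10\sqrt\mu$. □

## 3 The Collapse of Zero-Knowledge Privacy under Two Sessions

In this section $X=\{-1,+1,\bot\}$. All algorithms read $\bot$ as $+1$, so we treat databases as vectors of signs. Let $n'$ be the largest power of two that is at most $n$. For a power of two $r\le n'$, divide the first $n'$ rows into *cliques* of $r$ consecutive rows. Given $g:\{\pm1\}^r\to[-1,1]$, let $G(D)$ be the average of $g$ over the cliques.

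**Theorem 7.** *For $\epsilon\in(0,\frac12]$ there is $k\le\epsilon^{-O(1)}r^4\log^3n$ such that the following holds for every $g$, provided $n\ge k$. There are mechanisms $Answer$ and $Check$, each $\epsilon$-zero-knowledge private with respect to $RS(k)$, and an adversary for $Answer\|Check$ with no auxiliary input, whose output $y\in\{\pm1\}$ satisfies $|\mathbb E\,y-G(D)|\le\epsilon$ for every $D$.*

**Corollary 8.** *Fix $\epsilon'>0$ and $\delta'<1/2$. For all sufficiently large $n$, there are two mechanisms that are $\frac1{\log n}$-zero-knowledge private with respect to $RS(\log^{O(1)}n)$, but whose concurrent composition is not $(\epsilon',\delta')$-zero-knowledge private with respect to $RS(K)$ for any $K\le n-n/\log n$.*

*Proof.* Apply Theorem 7 with $\epsilon=1/\log n$, with $r$ the least power of two that is at least $2\log^2n$, and with $g$ the product. Choose $b\in\{\pm1\}$ uniformly, and fill the cliques independently and uniformly subject to having product $b$. Set unused rows to $+1$. Then $G(D)=b$, so the adversary fails to output $b$ with probability at most $\epsilon/2$.

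A sample of $K$ rows contains a whole clique with probability at most $n(K/n)^r\le1/n$. Otherwise it is independent of $b$. So every simulator fails to output $b$ with probability at least $\frac12-\frac1{2n}$. Privacy would imply $\frac12-\frac1{2n}\le e^{\epsilon'}\epsilon/2+\delta'$, which is false for large $n$. □

**Remark.** The same conclusion holds for two copies of one mechanism: let the adversary's first message choose between $Answer$ and $Check$.

The rest of this section proves Theorem 7.

### 3.1 The Mechanisms and the Attack

Write $\lceil x\rceil_2$ for the least power of two that is at least $x$. Set
$$\gamma=\frac{\epsilon^2}{200},\qquad q=\Big\lceil\frac{10}{\gamma^2}\Big\rceil,\qquad u=\Big\lceil\frac4\epsilon\ln\frac{2q}\epsilon\Big\rceil,\qquad B=\Big\lceil\frac{30q}\gamma\Big\rceil_2,\qquad m=\Big\lceil\frac{800(2u+1)^2r}\gamma\Big\rceil_2,$$
$$d=qm+r,\qquad R=\Big\lceil\frac{2qd\log n}\gamma\Big\rceil_2,\qquad \ell=\Big\lceil B\Big(\frac{200R}\gamma\Big)^2\Big\rceil,\qquad k=4Rm\ell+d.$$
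This $k$ satisfies the stated bound.

Divide the first $n'$ rows into $R$ consecutive *parts* $D^{(1)},\dots,D^{(R)}$. Divide each part into $m$ *blocks* of $N=n'/(Rm)$ rows. Since $n\ge k$, the number $N$ is a power of two with $N\ge2\ell\ge\max(r,B)$. In particular, each clique lies inside one block.

A *challenge* $c=(a_j,s_j)_{j\le m}$ specifies a position $a_j\in[N]$ and a sign $s_j$ for each block of a part. We identify the set $U$ of challenges with $\mathbb F_2^{m\log(2N)}$. The value of $c$ on a part $x\in\{\pm1\}^{m\times N}$ is
$$\langle c,x\rangle=\sum_{j=1}^m s_jx_{j,a_j}.$$
A pair $(c,v)$ is *correct for $x$* if $|v-\langle c,x\rangle|\le u$.

- **$Answer(D)$.** In stage $i=1,\dots,R$, run $Hash_B$ as the chooser to select $c_i$. Then send $v_i=\langle c_i,D^{(i)}\rangle+Z_i$, where $Z_i$ is a fresh random integer with $\Pr[Z_i=z]\propto e^{-\epsilon|z|/4}$.
- **$Check(D)$.** In stage $i=1,\dots,R$, run $Hash_B$ as the splitter to select $c_i$. Then receive an integer $v_i$. Let $f$ be the fraction of stages in which $(c_i,v_i)$ is incorrect for $D^{(i)}$. At the end, send $y\in\{\pm1\}$ with mean $(1-\frac\epsilon2)(1-f)^qG(D)$.

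The adversary forwards the messages of each mechanism to the other, and outputs $y$. Both sessions then select the same challenges. A stage is incorrect with probability $\Pr[|Z_i|>u]\le e^{-\epsilon u/4}\le\epsilon/(2q)$. Hence $\mathbb E(1-f)^q\ge1-q\,\mathbb Ef\ge1-\epsilon/2$, and $|\mathbb E\,y-G(D)|\le\epsilon$.

By Lemma 3, it remains to show that each mechanism is $\frac\epsilon2$-differentially private and $(\frac\epsilon2,0,k)$-samplable.

Both samplers begin by drawing $4Rm\ell$ independent rows. Each block receives at least $2\ell$ draws in expectation. By the Chernoff bound, all blocks receive at least $\ell$ draws, except with a probability $\beta_0\le Rme^{-\ell/4}$ that does not depend on $D$. In that case the sampler attaches random signs and obtains, for each $i$, a *list* of $\ell$ independent uniform challenges together with their values on $D^{(i)}$. The lists are independent. Since $m\le R$ and $\ell/4\ge\ell/B\ge4R^2/\gamma^2$, we have
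$$\beta_0+Re^{-\ell/B}\le2R^2e^{-4R^2/\gamma^2}\le\gamma e^{-R^2}.\tag{2}$$

### 3.2 Privacy of $Answer$

**Proposition 9.** *$Answer$ is $\frac\epsilon2$-differentially private and $(\frac\epsilon2,0,k)$-samplable.*

Intuitively, the sampler can steer the selection to a challenge whose value it knows.

*Proof.* Changing one row changes at most one of the values $\langle c_i,D^{(i)}\rangle$, by at most 2. This gives differential privacy. A transcript involves only $Rm$ rows, so also $P_{D'}\le e^{\epsilon Rm/2}P_D\le e^{R^2}P_D$ for all $D,D'$.

Fix a deterministic adversary. By Corollary 6(2), given the earlier stages, $c_i$ is uniform on a known set of density $1/B$. The sampler takes the first member of list $i$ in this set, writes the corresponding selection transcript, and adds fresh noise to the value. Such a member exists with probability $1-(1-1/B)^\ell$, whatever the earlier stages were, and it is then uniform in the set. Conditioned on no failure, the output therefore has law $P_D$.

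After any failure, the sampler instead outputs a transcript for a fixed database $D_0$. Its law is $(1-\beta)P_D+\beta P_{D_0}$, where $\beta\le\gamma e^{-R^2}$ by (2). This lies between $(1-\gamma)P_D$ and $(1+\gamma)P_D$. □

### 3.3 Privacy of $Check$

Fix a deterministic adversary for $Check$. Write $t$ for the transcript of one stage, including the reply, and $c(t)$ for its challenge. Let $\tau=(t_1,\dots,t_R)$, and call $h_i=(t_1,\dots,t_{i-1})$ a *history*. The law
$$\pi(\tau)=\prod_i\pi_{h_i}(t_i)$$
of $\tau$ does not depend on $D$. Let $Q(y\mid\tau,D)\ge\epsilon/4$ be the conditional probability of the last message.

We first extract from the adversary a guess for each part. Two parts are *far* if they differ in more than a $\gamma/r$ fraction of their rows.

**Lemma 10.** *For every history $h$ there is a part $x_h$ such that, for every $x$ far from $x_h$, a stage $t\sim\pi_h$ is incorrect for $x$ with probability greater than $1/3$.*

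*Proof.* Let $x_h$ maximize the probability that $t\sim\pi_h$ is correct. If a far $x$ violates the claim, then $t$ is correct for both $x$ and $x_h$ with probability at least $1/3$. Whenever this happens, $c(t)$ lies in
$$Y=\{c:|\langle c,x\rangle-\langle c,x_h\rangle|\le2u\}.$$

For uniform $c$, the number $H$ of selected rows on which $x$ and $x_h$ differ is a sum of independent indicators. Its mean exceeds $\gamma m/r\ge800(2u+1)^2$. So $H\ge400(2u+1)^2$, except with probability at most $e^{-100}$. Given the positions, $\frac12(\langle c,x\rangle-\langle c,x_h\rangle)$ is a sum of $H$ independent signs, and takes each value with probability at most $1/\sqrt H$. Thus $Y$ has density at most $\frac1{20}+e^{-100}<\frac1{10}$.

By Corollary 6(1), $\Pr[c(t)\in Y]\le\frac15+\frac3B<\frac13$, a contradiction. □

Let $\widetilde D_\tau$ be the database with parts $x_{h_1},\dots,x_{h_R}$.

**Proposition 11.** *$Check$ is $\frac\epsilon2$-differentially private and $(\frac\epsilon2,0,k)$-samplable.*

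Intuitively, the sampler steers most challenges into its lists, grades the replies, and uses $G(\widetilde D_\tau)$ in place of $G(D)$. This can go wrong when the adversary is very lucky, and we are not allowed to ignore such transcripts. However, the sampler can recognize them, and their total weight is below $n^{-d}$. It can therefore afford to produce them only when it happens to have drawn exactly the $d$ rows needed to generate $y$ correctly.

*Proof.* Changing one row changes $f$ by at most $1/R$ and $G$ by at most $2/R$. So it changes $Q(y\mid\tau,D)$ by at most $(q+2)/(2R)\le\gamma$. Since $Q\ge\epsilon/4$, differential privacy follows. We build the sampler in four steps. In the first three we condition on the lists having been formed.

*Step 1: Weighting the stages.* For a history $h$ preceding stage $i$, let
$$\phi_h(c)=|U|\cdot\Pr_{t\sim\pi_h}[c(t)=c].$$
Call $t$ *heavy* if $\phi_h(c(t))>B$, and *light* otherwise. The challenges with $\phi_h>B$ have density at most $1/B$, so Corollary 6(1) gives $\pi_h(\text{heavy})\le5/B$.

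Put $\omega_h(t)=1$ for heavy $t$. For light $t$, let $\omega_h(t)$ be $|U|/\ell$ times the number of occurrences of $c(t)$ in list $i$. Define
$$z_h=\sum_t\pi_h(t)\omega_h(t),\qquad\hat\pi_h(t)=\frac{\pi_h(t)\omega_h(t)}{\max(1,z_h)},\qquad\hat\pi(\tau)=\prod_i\hat\pi_{h_i}(t_i).$$
Each $\hat\pi_h$ has total mass at most 1, and hence so does $\hat\pi$.

Call $t$ *wrong* if it is light and incorrect for $D^{(i)}$. Whenever $\hat\pi_h(t)>0$, the sampler knows whether $t$ is wrong. Call $h$ *suspicious* if $\hat\pi_h(\text{wrong})\ge1/4$. For $\tau$ with $\hat\pi(\tau)>0$, the sampler can compute the fractions $f_H$, $f_W$ and $f_S$ of indices $i$ for which, respectively, $t_i$ is heavy, $t_i$ is wrong, and $h_i$ is suspicious. Call $\tau$ *exceptional* if
$$f_H>\gamma/q,\qquad\text{or}\qquad f_S>\gamma\ \text{ and }\ f_W<\gamma/10.$$
We claim that, for every outcome of the lists,
$$\hat\pi(\text{exceptional})\le\gamma n^{-d}.\tag{3}$$

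Let $j=\lceil\gamma R/q\rceil$. By a union bound, the first condition has mass at most
$$\binom Rj\Big(\frac5B\Big)^j\le\Big(\frac{5eq}{B\gamma}\Big)^j\le2^{-\gamma R/q}.$$
For the second, note that $\sum_t\hat\pi_h(t)2^{-\mathbf 1[t\text{ wrong}]}$ is at most $7/8$ for suspicious $h$, and at most 1 for all $h$. Summing out the stages from last to first gives
$$\sum_\tau\hat\pi(\tau)\,(8/7)^{Rf_S}\,2^{-Rf_W}\le1.$$
Since $\log(8/7)-\frac1{10}>\frac1{11}\ge\frac1q$, the second condition also has mass at most $2^{-\gamma R/q}$. Finally $2\cdot2^{-\gamma R/q}\le2n^{-2d}\le\gamma n^{-d}$, which proves (3).

*Step 2: Weighting the last message.* The law $Q(\cdot\mid\tau,D)$ is generated by the following procedure. Choose $q$ stages and one clique, independently and uniformly. If all $q$ stages are correct, output a sign whose mean is $1-\frac\epsilon2$ times the value of $g$ on the clique. Otherwise output a uniform sign. This procedure reads a tuple $I\in[n]^d$ of rows, chosen independently of $D$.

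The sampler uses its remaining $d$ draws to read a uniform tuple $J\in[n]^d$, and computes
$$\Lambda(y\mid\tau)=n^d\cdot\Pr[\text{the procedure chooses }I=J\text{ and outputs }y].$$
Here the probability is over the procedure only. We have $\mathbb E_J\Lambda(y\mid\tau)=Q(y\mid\tau,D)$ and $\sum_y\Lambda(y\mid\tau)\le n^d$. The sampler also computes
$$\widetilde Q(y\mid\tau)=\tfrac12\Big(1+y\,(1-\tfrac\epsilon2)(1-f_W)^q\,G(\widetilde D_\tau)\Big).$$
Let $w(\tau,y)=\hat\pi(\tau)\Lambda(y\mid\tau)$ for exceptional $\tau$, and $w(\tau,y)=\hat\pi(\tau)\widetilde Q(y\mid\tau)$ otherwise. By (3), we always have $\sum_{\tau,y}w(\tau,y)\le1+\gamma$.

*Step 3: The expected weights.* Fix $D$, $y$, and $\tau$ with $\pi(\tau)>0$. We show that
$$|\mathbb E\,w(\tau,y)-\pi(\tau)Q(y\mid\tau,D)|\le4\gamma\,\pi(\tau).\tag{4}$$

The product $\prod_i\omega_{h_i}(t_i)$ is the density of the following distribution on lists: draw uniform lists, and for each light $t_i$ overwrite a uniformly chosen entry of list $i$ by $c(t_i)$. Write $\mathbb E_\tau$ for expectation under this distribution. Averaging over $J$ first, we get
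$$\mathbb E\,w(\tau,y)=\pi(\tau)\,\mathbb E_\tau[\kappa\chi],\qquad\kappa=\prod_i\frac1{\max(1,z_{h_i})},$$
where $\chi=Q(y\mid\tau,D)$ if $\tau$ is exceptional, and $\chi=\widetilde Q(y\mid\tau)$ otherwise. Both $\kappa$ and $\chi$ lie in $[0,1]$.

Let $h=h_i$, and let $F$ be a fixed set of light stages following $h$. Then $\sum_{t\in F}\pi_h(t)\omega_h(t)$ is the average over list $i$ of the function
$$c\mapsto|U|\cdot\pi_h\{t\in F:c(t)=c\}.$$
This function takes values in $[0,B]$ and has mean $\pi_h(F)$, so its variance is at most $B$. Overwriting one entry moves the average by at most $B/\ell$. Hence
$$\mathbb E_\tau\Big|\sum_{t\in F}\pi_h(t)\omega_h(t)-\pi_h(F)\Big|\le\sqrt{\frac B\ell}+\frac B\ell\le\frac\gamma{100R}.\tag{5}$$
Taking $F$ to be all light stages gives $\mathbb E_\tau|z_{h_i}-1|\le\gamma/(100R)$. Thus $\mathbb E_\tau(1-\kappa)\le\gamma/100$.

Now suppose $D^{(i)}$ is far from $x_{h_i}$, and take $F$ to be the wrong stages. Lemma 10 gives $\pi_{h_i}(F)>\frac13-\frac5B>0.33$. By Markov's inequality, the deviations in (5) for these two choices of $F$ are both at most $0.02$, except with probability $\gamma/R$. In that case $\hat\pi_{h_i}(\text{wrong})\ge0.31/1.02>1/4$. So, with probability at least $1-\gamma$, every $i$ for which $D^{(i)}$ is far from $x_{h_i}$ has a suspicious history.

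On this event we claim that $|\chi-Q(y\mid\tau,D)|\le\frac52\gamma$. This is trivial for exceptional $\tau$. Otherwise $|f-f_W|\le f_H\le\gamma/q$, so $|(1-f)^q-(1-f_W)^q|\le\gamma$. Moreover, one of the following holds.

- $f_W\ge\gamma/10$. Then $(1-f_W)^q\le e^{-1/\gamma}\le\gamma$.
- $f_S\le\gamma$. Then at most a $\gamma$ fraction of the parts of $D$ are far from those of $\widetilde D_\tau$. In each other part, at most a $\gamma$ fraction of the cliques differ. Hence $|G(D)-G(\widetilde D_\tau)|\le4\gamma$.

In both cases $(1-f_W)^q|G(D)-G(\widetilde D_\tau)|\le4\gamma$, which proves the claim. Adding the errors $\gamma/100$, $\gamma$ and $\frac52\gamma$ gives (4).

*Step 4: The output.* If the lists were formed, the sampler outputs each $(\tau,y)$ with probability $w(\tau,y)/(1+\gamma)$. In all remaining cases it outputs $\tau\sim\pi$ and a uniform $y$.

By (2), $(1-\beta_0)/(1+\gamma)\in[1-2\gamma,1]$. So by (4), the first branch produces $(\tau,y)$ with a probability within $6\gamma\pi(\tau)$ of $\pi(\tau)Q(y\mid\tau,D)$. Summing over $(\tau,y)$ shows that the second branch has probability at most $12\gamma$, so it adds at most $6\gamma\pi(\tau)$. Since $Q\ge\epsilon/4$, the relative error for each $(\tau,y)$ is at most $48\gamma/\epsilon<\epsilon/4$. The output is therefore $\approx_{\epsilon/2}P_D$. □

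This completes the proof of Theorem 7.

**Remark.** Both samplers use knowledge of the adversary's strategy. Suppose instead that each mechanism has a *straight-line* sampler, which draws its sample and then interacts with the adversary as a mechanism would. By (1), such samplers can be run side by side, and the sample sizes add. In particular, the concrete mechanisms of [GLP11], which are non-interactive or sample first, are not affected by our attack.

## 4 Composing Mechanisms with Very Few Samples

In this section we show that the worst-case cost of two sessions is $\Theta(\sqrt n)$ when $k$ and $X$ are fixed.

**Proposition 12.** *Let $X$ be finite, $k\ge1$, and $\epsilon,\delta\in(0,1]$. If $San_1$ and $San_2$ are $\epsilon$-zero-knowledge private with respect to $RS(k)$, then $San_1\|San_2$ is $(8\epsilon,\delta)$-zero-knowledge private with respect to $RS(K)$, where $K=O(k^2|X|^k\sqrt n/\delta^2)$.*

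Intuitively, the rows that each session needs are spread out, although the two sessions may need correlated rows. At least half of any set of needed rows belongs to one session, so a birthday-type bound applies.

*Proof.* We may assume $k^2\le n$, since $n$ samples always suffice. Fix a deterministic concurrent adversary $A$. Let $\bar p_j(\tau)$ be the average of $p_j(\tau\mid D')$ over uniform $D'\in X^n$, and put $\bar p=\bar p_1\bar p_2$. Only transcripts that are consistent with $A$ and have $\bar p(\tau)>0$ can occur, so we restrict to these.

Consider the adversary for $San_1$ that runs $A$, emulates $San_2$ on a uniformly random database, and outputs the joint transcript. Lemma 3 gives an algorithm in $RS(k)$ that reproduces its output. A uniform $I\in[n]^k$ has distinct entries with probability at least $1/2$. Dividing by this probability, and giving weight zero to tuples with repetitions, we obtain weights $s_1(\tau\mid I)\ge0$ computable from the rows $I$, with
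$$\sum_\tau s_1(\tau\mid I)\le2,\qquad\mathbb E_I\,s_1(\tau\mid I)\approx_\epsilon p_1(\tau\mid D)\,\bar p_2(\tau).$$
A uniform $D'$ agrees with $D$ on the rows $I$ with probability at least $|X|^{-k}$. Averaging the second relation over $D'$ therefore shows that, on every $D$,
$$\mathbb E_I\,s_1(\tau\mid I)\le e|X|^k\,\bar p(\tau).\tag{6}$$
Define $s_2$ symmetrically, and set
$$w(\tau\mid I_1,I_2)=\frac{s_1(\tau\mid I_1)\,s_2(\tau\mid I_2)}{\bar p(\tau)},\qquad W=\sum_\tau w(\tau\mid I_1,I_2).$$
For independent uniform $I_1,I_2$, equation (1) gives $\mathbb E\,w(\tau)\approx_{2\epsilon}P_D(\tau)$. In particular $\mathbb EW\approx_{2\epsilon}1$. By (6), both $\mathbb E[W\mid I_1]$ and $\mathbb E[W\mid I_2]$ are at most $C=2e|X|^k$.

For a subset $J$ of the $2k$ coordinates of $(I_1,I_2)$, let $W_J$ be the conditional expectation of $W$ given those coordinates. One of $I_1,I_2$ contains at most half of $J$. Conditioning on one more coordinate increases the expectation of a nonnegative function by a factor of at most $n$. Hence $W_J\le Cn^{|J|/2}$.

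The sampler draws $L\ge2k\sqrt n$ independent rows for each coordinate. Let $\hat w$ and $\widehat W$ be the averages of $w$ and $W$ over all $L^{2k}$ combinations. Two combinations that share their draws exactly on $J$ have covariance $\mathrm{Var}\,W_J\le Cn^{|J|/2}\,\mathbb EW$. Therefore
$$\mathrm{Var}\,\widehat W\le C\,\mathbb EW\sum_{J\ne\emptyset}\Big(\frac{\sqrt n}L\Big)^{|J|}\le\frac{4Ck\sqrt n}L\,\mathbb EW.$$
The sampler outputs $\tau$ with probability $\hat w(\tau)/\widehat W$, or an arbitrary transcript if $\widehat W=0$. The $L_1$ distance from its law to $\mathbb E\,w/\mathbb EW$ is at most $\mathbb E|1-\widehat W/\mathbb EW|$. This is at most $e^{-8}\delta$ for some $L=O(Ck\sqrt n/\delta^2)$.

Since $\mathbb E\,w/\mathbb EW\approx_{4\epsilon}P_D$, the composition is $(4\epsilon,e^{-4}\delta,2kL)$-samplable. It is also $4\epsilon$-differentially private, and Lemma 3 applies. □

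**Proposition 13.** *For all $\epsilon\in(0,1]$ and $\epsilon'>0$ there is a constant $k$ such that the following holds for all sufficiently large $n$. There are two mechanisms over $X=\{-1,+1,\bot\}$ that are $\epsilon$-zero-knowledge private with respect to $RS(k)$, but whose concurrent composition is not $(\epsilon',\frac14)$-zero-knowledge private with respect to $RS(K)$ for any $K\le\sqrt n/2$.*

Intuitively, relaying makes the sessions report on the two members of the same couples. Within one session, randomized response uses only a small fraction of the selected rows, and this compensates for the adversary's influence on the selection.

*Proof.* Again read $\bot$ as $+1$. Let $\alpha=\epsilon/64$, and choose a constant $M$ with $e^{\epsilon'}e^{-\alpha^4M/2}\le1/10$. Let $N$ be the power of two with $2MN\le n<4MN$. Arrange $2MN$ rows into couples $(D^1_{i,a},D^2_{i,a})$, for $i\in[M]$ and $a\in[N]$.

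The mechanism $San_j$ runs $Alt$ on $[N]$ successively $M$ times, obtaining $a_1,\dots,a_M$. In each run $San_1$ starts as the splitter, while $San_2$ starts as the chooser. Then $San_j$ sends independent signs $y^j_i$ with means $\alpha D^j_{i,a_i}$.

*The attack.* Choose a uniform sign $b$, and fill the couples independently and uniformly subject to having product $b$. Relaying makes both sessions select the same $a_i$. By Hoeffding's inequality, the sign of $\sum_iy_i^1y_i^2$ differs from $b$ with probability at most $e^{-\alpha^4M/2}$. A sample of $K$ rows contains a couple with probability at most $\frac n2(K/n)^2\le\frac18$. So any simulator misses $b$ with probability at least $\frac7{16}>\frac1{10}+\frac14$.

*Privacy of one session.* Drop the superscript $j$. The mechanism is $3\alpha$-differentially private, and $P_D\le e^{3\alpha M}P_{D'}$ for all $D,D'$. Fix a deterministic adversary. Define $\tau$, $h_i$, $\pi$ and $\phi_h$ for the $M$ selections as in Section 3.3, now with $U=[N]$. Let $\theta_i=\max(1,\phi_{h_i}(a_i))$. Corollary 6(3) gives $\Pr[\theta_i>\lambda\mid h_i]\le10/\sqrt\lambda$ for $\lambda\ge1$, so
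$$\mathbb E[\theta_i^{1/4}\mid h_i]\le1+\int_1^\infty10s^{-2}\,ds=11.\tag{7}$$

Let $J\subseteq[M]$ contain each index independently with probability $\alpha$. Then
$$P_D(\tau,y)=\pi(\tau)\,2^{-M}\,\mathbb E_J\prod_{i\in J}(1+y_iD_{i,a_i}).$$
Call $J$ *cheap for $\tau$* if $\sum_{i\in J}\ln\theta_i\le\frac15\sum_{i\le M}\ln\theta_i$. Equivalently, $\prod_{i\in J}\theta_i\le\prod_{i\notin J}\theta_i^{1/4}$. If we reweight $J$ by the product in the display, each index is included with probability at most $2\alpha$. By Markov's inequality, the cheap sets contribute at least a $1-10\alpha$ fraction of $P_D(\tau,y)$.

Given independent uniform positions $a_1',\dots,a_M'\in[N]$ and the rows $D_{i,a_i'}$, define
$$w(\tau,y)=\pi(\tau)\,2^{-M}\,\mathbb E_J\Big[\mathbf 1[J\text{ cheap}]\prod_{i\in J}N\,\mathbf 1[a_i=a_i']\,(1+y_iD_{i,a_i'})\Big].$$
Then $\mathbb E\,w\approx_{20\alpha}P_D$. To bound the total weight, fix $J$ and sum over $y$. Let $\pi'$ be the process that draws each selection $i\in J$ from $\pi_{h_i}$ conditioned on $a_i=a_i'$, stopping if this is impossible, and draws the others from $\pi_{h_i}$. By (7), the remaining sum is
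$$\sum_\tau\pi'(\tau)\,\mathbf 1[J\text{ cheap}]\prod_{i\in J}\phi_{h_i}(a_i)\le\sum_\tau\pi'(\tau)\prod_{i\notin J}\theta_i^{1/4}\le11^M.$$

To obtain the positions $a'_i$, draw $M$ independent rows. If for every $i$ the $i$th draw is one of the rows $D_{i,\cdot}$, use the weights $(n/N)^Mw$. Otherwise use weight zero. This preserves the expectations, and the total weight is at most $(44M)^M$. By Lemma 4 the mechanism is $(60\alpha,0,k)$-samplable for some $k$ independent of $n$. Since $63\alpha\le\epsilon$, Lemma 3 completes the proof. □

## 5 Composing Symmetric Mechanisms

A mechanism is *symmetric* if $p(\tau\mid D)$ is unchanged when the rows of $D$ are permuted. For such mechanisms a concurrent composition theorem holds for any number of sessions and any data universe.

**Theorem 14.** *Let $San_1,\dots,San_t$ be symmetric, and let $San_j$ be $\epsilon_j$-zero-knowledge private with respect to $RS(k_j)$. Suppose $\epsilon=\sum_j\epsilon_j\in(0,1]$ and $k=\sum_jk_j\ge1$. Then $San_1\|\cdots\|San_t$ is*

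- *$(4\epsilon,\delta)$-zero-knowledge private with respect to $RS(O(k^2\log(2/\delta)))$, for every $\delta\in(0,1)$;*
- *$5\epsilon$-zero-knowledge private with respect to $RS(O(k^3\log n+k^2\log(2/\epsilon)))$.*

Intuitively, multiplying the probabilities assigned by the individual simulators gives weights that are right on average, but their total may be very large on some samples. Under symmetry, a sample of $k^2$ rows can be copied to fill a whole database, and so the bound on the average becomes a bound on every sample.

*Proof.* We may assume $k^2\le n$. Fix a deterministic concurrent adversary. For each transcript $\tau$ consistent with it and each $j$, apply Lemma 3 to the adversary that feeds $San_j$ the messages prescribed by $\tau$ and outputs the replies. This gives an algorithm in $RS(k_j)$ that outputs the replies in $\tau$ with probability $\approx_{\epsilon_j}p_j(\tau\mid D)$.

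Run these $t$ algorithms independently on a uniformly permuted copy of $D$. By symmetry and (1), they all output the replies in $\tau$ with probability $\approx_\epsilon P_D(\tau)$. This experiment can be carried out from the *values* $x\in X^k$ of a sample drawn without replacement: let the algorithms choose their positions, and assign $x_1,x_2,\dots$ to the distinct positions in order of appearance. Let $w(\tau\mid x)$ be the success probability given $x$, and let $W(x)=\sum_\tau w(\tau\mid x)$. For every $D\in X^n$ we have
$$\mathbb E\,w(\tau\mid x)\approx_\epsilon P_D(\tau),\qquad\mathbb E\,W(x)\le e^\epsilon.\tag{8}$$

Now take a sample $x'$ of $k^2$ rows. Let $\hat w(\tau\mid x')$ be the average of $w(\tau\mid x)$ over ordered samples $x$ of size $k$ drawn from $x'$ without replacement. Its expectation is the same as that of $w(\tau\mid x)$.

To bound its total, fix $x'$ and fill a database with $n$ independent uniform entries of $x'$. A sample of $k$ rows of this random database is a sample from $x'$ *with* replacement. It uses $k$ distinct entries with probability at least $1-\binom k2/k^2\ge\frac12$. Applying (8) to this database gives
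$$\sum_\tau\hat w(\tau\mid x')\le2e^\epsilon\qquad\text{for every }x'.$$
The composition is $2\epsilon$-differentially private, so Lemmas 4 and 3 give the first claim.

For the second claim, let $D'$ be any database and $x\in X^k$. Let $D''$ be $D'$ with its first $k$ rows replaced by $x$. By (8) and differential privacy,
$$n^{-k}w(\tau\mid x)\le e^\epsilon P_{D''}(\tau)\le e^{\epsilon+2\epsilon k}P_{D'}(\tau).$$
Using (8) once more, $P_D\le e^{2\epsilon(k+1)}n^kP_{D'}\le(e^4n)^kP_{D'}$ for all $D,D'$. The last part of Lemma 4 with $\Gamma=(e^4n)^k$, followed by Lemma 3, gives the second claim. □
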